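# Holding versus Zeroing under Input Delay and Markovian Packet Losses: The Sharp Low-Loss Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper compares the loss rates that the hold-input and zero-input strategies tolerate in the mean-square stabilization of a linear plant with input delay. All inputs share one two-state Markov channel with correlation $\rho\in[0,1)$, and the controller knows the state and the past losses. Let $\kappa=4/(1-\sqrt\rho)^2$. If the zero-input loop is stabilizable at a loss rate $p_0\le1/2$, then the hold-input loop is stabilizable at every loss rate up to $p_0/[\kappa(1+8\sqrt{p_0})^2]$, whatever the plant and the delay. For every such $\rho$, single-input examples with long delays and small loss rates show that $\kappa$ cannot be lowered. In the low-loss limit, the worst-case price of holding is therefore exactly $4$ for independent losses, and about $16$ times the squared mean burst length for long bursts. The key tool is a norm on trajectories that measures the cost of repairing a burst whose end is learned late.

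## 1. Introduction

When a control packet is lost, the actuator usually applies zero or repeats its last input. Schenato [3] compared these strategies for independent losses and static gains, and found that neither always has the lower quadratic cost. Zacchia Lun, Smarra and D'Innocenzo [4] treated a family of compensators containing both, over Markov channels without input delay.

With input delay, Tan, Li and Zhang [5] characterized zero-input stabilizability under independent losses and found the critical loss rate of a scalar plant. Li, Han and Zhang [2] gave coupled Riccati equations for Markovian losses. Li, Li and Zhang [1] gave such equations for the hold-input strategy, motivated by the view that holding is much better in most cases. The frequency-domain criteria of Elia [6] and of Li, Lu and Su [7] are explicit, but they require transmission outcomes that are independent in time.

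These criteria test one plant and one strategy at a time. They do not say how far the stabilizability region of [1] can be enlarged by switching the hold off. To our knowledge, no bound valid for all plants and delays was known, even for independent losses.

We prove such a bound for channels with nonnegative correlation and show that it is exact in the low-loss limit. Zeroing can then raise the critical loss rate by any factor below $\kappa=4/(1-\sqrt\rho)^2$, and by no factor above it. Over all loss rates, the largest factor lies between $\kappa$ and $89\kappa$. As the bursts become long, third-order plants already attain $\kappa$ asymptotically.

Section 2 states the problem, Section 3 gives the results, Section 4 presents an example, and Section 5 concludes. The main proofs are in the appendices.

*Notation.* A one-sided sequence is identified with its power series in the delay variable $w$. The Hardy space $H^2$ has norm $\|\cdot\|_2$. The filtration $\mathcal F_k$ is generated by $\theta_j$, $j\le k$.

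## 2. Problem Statement and Preliminaries

Consider the plant
$$x_{k+1}=Ax_k+Ba_k \tag{1}$$
with one of the actuators
$$\text{(Z)}\quad a_k=\theta_kv_k,\qquad\qquad \text{(H)}\quad a_k=\theta_kv_k+(1-\theta_k)a_{k-1}.$$
The packet $v_k$ is computed $d\ge0$ steps before it is due, so it is $\mathcal F_{k-d-1}$-measurable. The augmented state is $Y_k=(x_k,a_{k-1},v_k,\dots,v_{k+d})$.

**Remark 1.** With $v_k=u^c_{k-d}$, (H) is the augmented system for which the Riccati equations of [1] are derived, and (Z) is the system of [2].

The Markov chain $\theta_k\in\{0,1\}$ has stationary loss rate $p\in(0,1)$ and correlation $\rho\in[0,1)$:
$$\alpha:=\mathbb P(\theta_k=0\mid\theta_{k-1}=1)=(1-\rho)p,\qquad r:=\mathbb P(\theta_k=0\mid\theta_{k-1}=0)=\rho+\alpha .$$
Throughout,
$$q=1-p,\qquad s=\sqrt\rho,\qquad L=\frac1{1-\rho},\qquad K=\frac2{1-s}\ge2L,\qquad \kappa=K^2 .$$
The mean burst length is $1/(1-r)=L/q$.

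The chain can be generated from independent variables $R_k\in\{0,1\}$ with mean $1-\rho$. If $R_k=1$, then $\theta_k$ is drawn afresh with loss probability $p$; otherwise $\theta_k=\theta_{k-1}$. A *block* runs from one fresh draw until just before the next, and it is *bad* if its packets are lost. Whatever the past, a bad block starts at time $t$ with probability $\alpha$. Its length equals $\ell\ge1$ with probability $(1-\rho)\rho^{\ell-1}$, and $\mathbb E_\ell$ denotes this average. For $\rho=0$, only $\ell=1$ is used. Let $\mathcal G_k$ be generated by $(\theta_j,R_j)$, $j\le k$.

A loop is *stabilizable* if, for every $Y_0$, some control gives $\mathbb E\sum_k(|x_k|^2+|a_k|^2)<\infty$. The next lemma is standard for jump systems [9].

**Lemma 1.** Stabilizability does not depend on the law of $\theta_{-1}$, and it is unchanged if $v_k$ may be $\mathcal G_{k-d-1}$-measurable. It holds if and only if some feedback $v_{k+d+1}=K_{\theta_k}Y_k$ makes the loop mean-square stable.

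*Proof.* Since $\mathbb E|a_k|^2\ge(1-r)\mathbb E|v_k|^2$, the cost may be replaced by $\mathbb E\sum|Y_k|^2$. Dynamic programming gives the same finite-horizon value matrices for both filtrations, and these increase with the horizon. The laws of $(\theta_k)_{k\ge0}$ given $\theta_{-1}=0$ and given $\theta_{-1}=1$ have bounded densities with respect to each other. Hence the matrices are bounded for one initial mode if and only if they are bounded for both. Their limits then solve the Bellman equation and form a Lyapunov function for its linear minimizer. Conversely, a mean-square stable jump system is exponentially so. ∎

For fixed $(A,B,d,\rho)$, let $p_Z$ be the supremum of the $\bar p\le1$ such that (Z) is stabilizable at every loss rate in $(0,\bar p)$. Define $p_H$ in the same way for (H).

**Problem 1.** Given $\rho$, how large can $p_Z/p_H$ be over all plants and delays?

## 3. Main Results

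### 3.1 Upper Bound for All Plants and Delays

Let $\mathcal E$ be the space of square-summable two-sided sequences of state–input pairs. For $T\in\mathcal E$, write $T_k$ for the *input* at time $k$, and put $\sigma^tT=(T_{t+j})_{j\ge0}$. We say that $T$ *starts at* $t$ if it vanishes before $t$. It is *null* if it starts at some time and satisfies (1) for all $k$. A Hilbert norm on $\mathcal E$ is *admissible* if it is shift invariant and equivalent to the standard norm.

A *repair* of an input sequence $y=(y_j)_{j\ge0}$ is a family $(n^\ell)_{\ell\ge1}$ of null trajectories starting at $0$ such that
$$n^\ell_j=y_j\quad(0\le j<\ell),\qquad n^\ell_j=b_j\quad(\ell\le j\le\ell+d). \tag{2}$$
Here $b$ is one sequence, independent of $\ell$, with $b_0=\dots=b_d=0$. It consists of the inputs that must be chosen before the end of the block is known. For an admissible norm, define
$$N(y)^2=\inf\mathbb E_\ell\|n^\ell\|^2,\qquad |c|_*=N(c,0,0,\dots),\qquad \mathcal T(T)=\sum_{t\in\mathbb Z}N(\sigma^tT)^2,$$
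where the infimum is over the repairs of $y$.

**Lemma 2.** Suppose (Z) is stabilizable at some loss rate. Then $N$ is a finite Hilbert seminorm on bounded sequences, the infimum is attained, and
$$N(wy)\le sN(y),\qquad N(y)\le\sum_js^j|y_j|_*,\qquad |y_0|_*\le N(y)+N(\sigma^1y). \tag{3}$$
Consequently,
$$\tfrac14\sum_k|T_k|_*^2\le\mathcal T(T)\le(1-s)^{-2}\sum_k|T_k|_*^2. \tag{4}$$
For each $c$ there is also a null trajectory $S(c)$ that starts at $0$, has inputs $(c,0,\dots,0)$ on $[0,d]$, and satisfies $\|S(c)\|\le|c|_*$.

*Proof.* Apply $a_0=c$ at $x_0=0$. Then run the stabilized loop (Z) with $\theta_0=0$ and $v_1=\dots=v_{d+1}=0$. Let $n^\ell$ be the mean trajectory given that the next fresh draw is at time $\ell$. This is a repair of $(c,0,\dots)$, so $|c|_*<\infty$.

The conditions on a repair are closed and jointly linear in $(y,n)$. Orthogonal projection therefore gives the minimum and the seminorm property. If $(n^\ell)$ repairs $y$, then $(0,wn^1,wn^2,\dots)$ repairs $wy$ at $\rho$ times the squared cost. This proves the first inequality in (3). The other two follow by superposition, and (4) follows from them. Finally, take $S(c)=\mathbb E_\ell n^\ell$ for the optimal repair of $(c,0,\dots)$. ∎

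**Theorem 1.** Let $(A,B)$, $d\ge0$ and $\rho\in[0,1)$ be arbitrary. If (Z) is stabilizable at a loss rate $p_0\le1/2$, then (H) is stabilizable, for the same $\rho$, at every loss rate
$$p\le\frac{p_0}{\kappa\,(1+8\sqrt{p_0})^2}. \tag{5}$$

*Proof.* See Appendix A.

**Remark 2.** The constant comes from one identity. Suppose the inputs $P_k$ are planned and a burst starts at $t$. Zeroing causes the error $-\sigma^tP$. Holding causes the error
$$(P_{t-1}-P_{t+j})_{j\ge0}=\sum_{j\ge0}w^j(\sigma^{t-1}P-\sigma^tP).$$
Let $N_t(P)$ be the value of $N$ at this sequence. By (3), $N_t(P)\le[N(\sigma^{t-1}P)+N(\sigma^tP)]/(1-s)$. Hence
$$\sum_tN_t(P)^2\le\kappa\,\mathcal T(P). \tag{6}$$
Appendix A turns this estimate for one burst into a statement about the closed loops.

### 3.2 Sharpness of the Constant

For $\rho>0$, consider the single-input plants
$$A=\operatorname{diag}(\lambda,A_1),\qquad B=\begin{bmatrix}1\\B_1\end{bmatrix},\qquad \lambda>0,\quad\lambda^2\rho=1-\eta. \tag{7}$$
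The pair $(A_1,B_1)$ is fixed and controllable, and the eigenvalues of $A_1$ lie in $1<|z|<1/s$. As $\eta\downarrow0$, the pole $\lambda$ approaches the familiar limit $r\lambda^2<1$ imposed by long bursts; see [8].

Let $\Theta(w)=\det(I-wA_1)/\det(wI-A_1)$. Let $y^Z$ and $y^H$ be the Taylor polynomials of degree $d$ of
$$\frac1{(1-w/s)(1-sw)\Theta(w)}\qquad\text{and}\qquad\frac{1-w}{(1-w/s)(1-sw)\Theta(w)},$$
respectively. Put
$$\Phi(y)=\frac{y(s)^2}{\|y\|_2^2}+L\rho^{d+1}.$$

**Lemma 3.** Let $0<c<\rho\,\Theta(s)^2\Phi(y^Z)$ and $c'>\rho\,\Theta(s)^2\Phi(y^H)$. For all sufficiently small $\eta>0$, (Z) is stabilizable at every $p\le c\eta$, and (H) is stabilizable at no $p\ge c'\eta$.

**Theorem 2.** Let $\rho\in[0,1)$ and $0<\kappa'<\kappa$. There are single-input plants and delays, with arbitrarily small $p_0>0$, such that (Z) is stabilizable at every $p\le p_0$ and (H) is stabilizable at no $p\ge p_0/\kappa'$.

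*Proofs.* See Appendix B.

**Corollary 1.** Fix $\rho\in[0,1)$, and take suprema over all plants and delays. Then
$$\lim_{\bar p\downarrow0}\ \sup_{0<p_Z\le\bar p}\frac{p_Z}{p_H}=\frac4{(1-\sqrt\rho)^2},\qquad\qquad \kappa\le\sup_{p_Z>0}\frac{p_Z}{p_H}\le89\kappa .$$

*Proof.* For the upper bounds, let $p_0\uparrow\min(p_Z,1/2)$ in Theorem 1 and use $(8+\sqrt2)^2<89$. In the examples of Theorem 2, $p_H$ is arbitrarily small. So is $p_Z\le89\kappa p_H$, and the lower bounds follow. ∎

## 4. Numerical Example

Take $\rho>0$ and the third-order plant (7) with
$$A_1=\begin{bmatrix}-\mu&1\\0&-\mu\end{bmatrix},\qquad B_1=\begin{bmatrix}0\\1\end{bmatrix},\qquad 1<\mu<1/s .$$
By Lemma 3, $p_Z/p_H$ exceeds any given number below $\Phi(y^Z)/\Phi(y^H)$ once $\eta$ is small. This quotient is continuous in $\mu$, so let $\mu\uparrow1/s$. Up to a common factor, the numbers $s^jy^Z_j$ become the Taylor coefficients of
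$$\frac{(1+\rho\zeta)^2}{(1-\zeta)(1-\rho\zeta)(1+\zeta)^2}.$$
These equal $c_1+(-1)^j(c_2j+c_3)+O(\rho^j)$, where $2c_1/c_2=u:=[(1+\rho)/(1-\rho)]^3$. For $y^H$, the constant $c_1$ is multiplied by $1-s$ and $c_2$ by $1+s$. As $d\to\infty$ through odd values,
$$\frac{\Phi(y^Z)}{\Phi(y^H)}\longrightarrow\frac{(u-1)^2+4\rho L^2}{\left(u\frac{1-s}{1+s}-1\right)^2+4\rho L^2}. \tag{8}$$

| $\rho$ | $L$ | limit (8) | $\kappa$ |
|---|---|---|---|
| 0.25 | 1.33 | 7.21 | 16 |
| 0.64 | 2.78 | 79.7 | 100 |
| 0.81 | 5.26 | 360 | 400 |
| 0.9025 | 10.26 | 1521 | 1600 |

The limit (8) is asymptotic to $\kappa$ as $\rho\to1$. With bursts of about five packets, zeroing can tolerate more than 350 times the loss rate that any hold-input controller tolerates. Both loss rates are very small in this example.

## 5. Conclusion

For a shared two-state channel with nonnegative correlation, replacing the hold of [1] by zeroing raises the critical loss rate by at most a factor independent of the plant and the delay. In the low-loss limit, the best such factor is $4/(1-\sqrt\rho)^2$. Over all loss rates, it has been located only to within a factor of $89$. The comparison is one-sided and does not limit how much holding can gain. Negative correlation and separate channels for different inputs are not treated.

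## Appendix A. Proof of Theorem 1

Put $\varepsilon=(4+p_0^{-1/2})^{-1}<0.185$ and $\Lambda=L/\varepsilon^2$.

### A.1 A norm obtained from (Z)

We show that some admissible norm satisfies
$$\mathcal T(T)\le\Lambda\|T\|^2\qquad\text{for all }T\in\mathcal E. \tag{9}$$
In this step $p=p_0$, and the chain is stationary and two-sided.

Fix an input vector $c$. Let $T$ be the random null trajectory of (Z) with $v_k=0$ for $k<0$, $v_0=c$, $v_1=\dots=v_d=0$, and stabilizing feedback afterwards. Take any admissible norm and put $V=\mathbb E\|T\|^2$.

Let $M_t^i$ be the value of $\mathbb E[T\mid\mathcal F_t]$ when $\theta_t=i$. Define
$$D_t=M^1_t-M^0_t,\qquad X_t=pM^0_t+qM_t^1=\mathbb E[T\mid\mathcal F_{t-1},R_t=1].$$
Let $\pi_t=\mathbb P(\theta_t=0\mid\mathcal F_{t-1})$ and $\gamma_t=\pi_t(1-\pi_t)$. Orthogonality of martingale increments gives $\sum_t\mathbb E\gamma_t\|D_t\|^2\le V$.

For $t\le k\le t+d$, we have $(X_t)_k=qv_k$ and $(D_t)_k=\rho^{k-t}v_k$. Let a superscript $[\ell]$ denote evaluation on the history before $t$ followed by $\ell$ losses. The packets due up to time $t+\ell+d$ on this history are those of the path on which all packets from $t$ onward are lost. Hence, after a shift by $t$,

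- the family $X_t-X^{[\ell]}_{t+\ell}$ is a repair of $\sigma^tX_t$;
- the family $D_t-\rho^\ell D^{[\ell]}_{t+\ell}$ is a repair of $\sigma^tD_t$.

The trajectory $X^{[\ell]}_{t+\ell}-X_t$ is the increment of the conditional mean of $T$ over a bad block $[t,t+\ell)$. Increments over successive blocks are orthogonal, so
$$\alpha\sum_t\mathbb E\,N(\sigma^tX_t)^2\le V. \tag{10}$$

For the second repair, note that $\ell$ losses from time $t$ have conditional probability $\pi_tr^{\ell-1}$. On that event $\gamma_{t+\ell}=r(1-\rho)q$. Since $r\ge\rho$,
$$\sum_t\mathbb E\,\gamma_t\,\mathbb E_\ell\,\rho^{2\ell}\|D^{[\ell]}_{t+\ell}\|^2\le\frac1q\sum_k\mathbb E\Big[\gamma_k\|D_k\|^2\sum_\ell(1-\pi_{k-\ell})\rho^{\ell-1}\Big].$$
The inner sum runs over those $\ell$ for which the $\ell$ packets before $k$ were all lost. For all but the largest such $\ell$, we have $1-\pi_{k-\ell}=1-r\le1-\rho$. The inner sum is thus at most $1$. As $q\ge1/2$, the triangle inequality gives
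$$\sum_t\mathbb E\,\gamma_tN(\sigma^tD_t)^2\le(1+\sqrt2)^2V. \tag{11}$$

Next,
$$T-X_t=(\theta_t-q)D_t+\sum_{k>t}(\theta_k-1+\pi_k)D_k,$$
and the terms are orthogonal. Checking $\pi_t=\alpha$ and $\pi_t=r$, and using $p\le q$, gives
$$\mathbb E[(\theta_t-q)^2\mid\mathcal F_{t-1}]=\gamma_t+(p-\pi_t)^2\le L\gamma_t .$$
Since $D_k$ starts at $k$, (3) gives $N(\sigma^tD_k)^2\le\rho^{k-t}N(\sigma^kD_k)^2$ for $k>t$. By (11),
$$\sum_t\mathbb E\,N(\sigma^t(T-X_t))^2\le(L+\rho L)(1+\sqrt2)^2V\le12LV .$$
Combining this with (10), we obtain, for every admissible norm,
$$\mathbb E\,\mathcal T(T)\le g\Lambda\,\mathbb E\|T\|^2,\qquad g=\varepsilon^2(p_0^{-1/2}+\sqrt{12})^2<1. \tag{12}$$

Let $\|\cdot\|_{(0)}$ be the standard norm. Define
$$\|\cdot\|_{(i+1)}^2=\|\cdot\|_{(0)}^2+\mathcal T_{(i)}/\Lambda,$$
where the subscript $(i)$ marks quantities formed with the $i$th norm. These norms are admissible and increasing. By (12), $\mathbb E\|T\|_{(i)}^2$ is bounded in $i$. Since $T_0=\theta_0c$, the left side of (4) shows that $|c|_{*,(i)}$ is bounded for every $c$. The right side of (4) then shows that the norms increase to an admissible norm $\|\cdot\|$.

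For this limit norm, $N=\lim_iN_{(i)}$. Indeed, the optimal repairs of a fixed $y$ are bounded. A weak limit point is again a repair, and its cost in each $\|\cdot\|_{(j)}$ is at most $\lim_iN_{(i)}(y)$. Monotone convergence now gives (9).

We use this norm for the rest of the proof.

### A.2 A controller for (H)

From now on $p$ satisfies (5), that is,
$$K\sqrt p\,(\varepsilon^{-1}+4)\le1.\qquad\text{In particular,}\quad p\le\frac{\varepsilon^2}{4L^2}<0.01. \tag{13}$$
By Lemma 1, we may take $\theta_{-1}=1$ and let the controller see the blocks, with the same delay as the losses.

Divide time into *stages*. Each stage is either one delivered packet or one bad block. A stage beginning at $t$ has *type 1* if $\theta_{t-1}=1$. Otherwise it follows a bad block, so that $R_t=1$, and it has *type 0*. It is a bad block with probability $\pi=\alpha$ in type 1 and $\pi=p$ in type 0.

At the beginning $t$ of each stage, the controller has a *plan* $P\in\mathcal E$ with two properties:

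1. $P$ satisfies (1) for $k\ge0$ from the given $x_0$, and $P_k=a_k$ for $-1\le k<t$.
2. For $t\le k\le t+d$, $P_k$ is the conditional mean of $a_k$, as determined by the committed packets $v_t,\dots,v_{t+d}$.

An initial plan exists because $(A,B)$ is stabilizable, as one sees by taking expectations in (Z).

To describe the update, shift time so that $t=0$, and put $h=P_{-1}$. Packet $v_i$ is still applied at time $j>i$ with probability $\mathbb P(\theta_i=1)\alpha r^{j-i-1}$. The value $h$ is still held at time $j$ with probability $\pi r^j$. Property 2 therefore reads
$$\sigma^0P\equiv\Psi\cdot(v+\tilde v)+\frac{\pi h}{1-rw}\pmod{w^{d+1}},\qquad \Psi=q+\frac{q\alpha w}{1-rw}=\frac{q(1-\rho w)}{1-rw}. \tag{14}$$
Here $\tilde v_i=(p/q)\rho^{i+1}v_i$ in type 1, and $\tilde v=0$ in type 0. Let $\mu$ be the polynomial of degree at most $d$ with $\Psi v\equiv\sigma^0P+\mu\pmod{w^{d+1}}$.

*If the stage is a bad block.* Let $(n^\ell)$ be the optimal repair of $(h-P_j)_{j\ge0}$, and let $b$ be its sequence in (2). While the block is known to continue, send the packets $v_j$, $j>d$, determined by
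$$\Psi v=f:=\sigma^0P+\mu+b .$$
If the block has length $\ell$, the packets up to $v_{\ell+d}$ have been committed when the next stage begins. That stage has type 0. By (14) applied to it, the conditional mean of $a_j$ for $\ell\le j\le\ell+d$ is $f_j+pr^{j-\ell}(h-c_\ell)$, where
$$c_\ell=(1-r)\sum_{i<\ell}r^{\ell-1-i}v_i=(1-\rho)\sum_{i<\ell}\rho^{\ell-1-i}f_i .$$
Thus properties 1 and 2 hold for the new plan
$$P^\ell=P+n^\ell+e^\ell,\qquad e^\ell=\sum_{j=\ell}^{\ell+d}w^jS\big(\mu_j+pr^{j-\ell}(h-c_\ell)\big).$$

*If the packet is delivered.* Take the new plan
$$P^0=P-\frac{\pi}{1-\pi}\,\mathbb E_\ell(n^\ell+e^\ell).$$
The plans then form a martingale. On $[0,d]$, the inputs of $P$ and of every $P^\ell$ are the correct conditional means, so those of $P^0$ are correct too. The newly chosen packet $v_{d+1}$ enters the mean of $a_{d+1}$ with a positive coefficient. Choose it so that this mean equals $P^0_{d+1}$. Properties 1 and 2 hold again.

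The conditional variance of the update is at most $(\pi/q)\,\mathbb E_\ell\|n^\ell+e^\ell\|^2$.

### A.3 The size of $e^\ell$

Put
$$\nu=N_0(P)=(\mathbb E_\ell\|n^\ell\|^2)^{1/2},\qquad \bar m^2=(1-\rho)\sum_{i\ge0}\rho^i|P_i|_*^2,\qquad m^2=|h|_*^2+\bar m^2 .$$
By (14), modulo $w^{d+1}$,
$$q(v+\tilde v)\equiv\sigma^0P-\frac{\alpha w\,\sigma^0P+\pi h}{1-\rho w}.$$
Since $|v_i|_*\le|v_i+\tilde v_i|_*$, it follows that
$$\sum_{i\le d}|\tilde v_i|_*\le pLq^{-2}\big[(1+p)\bar m+p|h|_*\big].$$
Moreover, $\mu\equiv-\Psi\tilde v-\pi h/(1-rw)$, and the coefficients of $\Psi$ are nonnegative with sum $1$. With $p<0.01$, this gives $\sum_j|\mu_j|_*\le1.5\,pLm$.

Convexity gives $\mathbb E_\ell|c_\ell|_*^2\le(1-\rho)\sum_i\rho^i|f_i|_*^2$. By (3) and (9), $|b_\ell|_*=|n^\ell_\ell|_*\le\sqrt{2\Lambda}\,\|n^\ell\|$. Therefore
$$(\mathbb E_\ell|c_\ell|_*^2)^{1/2}\le\bar m+1.5\,pLm+\sqrt{2\Lambda}\,\nu .$$
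Also $\|e^\ell\|\le\sum_j|\mu_j|_*+(pL/q)(|h|_*+|c_\ell|_*)$. Using (13), we conclude that
$$(\mathbb E_\ell\|e^\ell\|^2)^{1/2}\le1.5\,pL\sqrt\Lambda\,\nu+3pLm\le\frac\varepsilon2\nu+\frac{\varepsilon^2}Lm. \tag{15}$$

### A.4 Closing the loop

Fix a horizon $\tau$. Let $\bar P$ be the plan after the last stage that begins before $\tau$, and put $W^2=\Lambda\,\mathbb E\|\bar P\|^2$. This is finite, because each of the at most $\tau$ updates increases the second moment by a bounded factor. Below, sums over $t$ run over $0\le t<\tau$.

Let $M_{t-1}=\mathbb E[\bar P\mid\mathcal G_{t-1}]$. Let $X_t$ now denote the plan that is in force if a stage begins at $t$. It equals $M_{t-1}$ when $\theta_{t-1}=1$, and $\mathbb E[\bar P\mid\mathcal G_{t-1},R_t=1]$ otherwise. Write $\nu_t,m_t,e_t^\ell$ for the quantities of A.2 and A.3 formed from $X_t$, and set
$$\Sigma_\nu^2=\sum_t\mathbb E\nu_t^2,\qquad \Sigma_e^2=\sum_t\mathbb E\,\mathbb E_\ell\|e_t^\ell\|^2 .$$
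A bad block starts at $t$ with conditional probability $\alpha$, and $\alpha\Lambda=p/\varepsilon^2$. Summing the variances of the updates gives
$$W\le C+\varepsilon^{-1}\sqrt{p/q}\,(\Sigma_\nu+\Sigma_e), \tag{16}$$
where $C$ depends only on the initial plan.

Conditioning on $R_t=1$ increases a nonnegative expectation by at most the factor $L$. Jensen's inequality, (4) and (9) thus give $\sum_t\mathbb Em_t^2\le8LW^2$. By (15),
$$\Sigma_e\le\tfrac\varepsilon2\Sigma_\nu+3\varepsilon^2W. \tag{17}$$

The difference $\Delta_t=X_t-M_{t-1}$ starts at $t$. By Jensen's inequality, (6) and (9),
$$\Sigma_\nu\le KW+\Big(\sum_t\mathbb E\,N(\sigma^t\Delta_t)^2\Big)^{1/2}. \tag{18}$$
It remains to bound the last term. We have $\Delta_t=0$ unless a bad block has lasted $\ell\ge1$ steps by time $t$. Measuring time from the start of that block,
$$\Delta_t=\mathbb E_k\big[(n^\ell-n^{\ell+k})+(e^\ell-e^{\ell+k})\big],$$
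where $k\ge0$ has probability $(1-\rho)\rho^k$.

*The $n$-part.* After a shift by $\ell$, the family $(n^\ell-n^{\ell+\min(i,k)})_{i\ge1}$ is a repair of $\sigma^\ell(n^\ell-n^{\ell+k})$. Its sequence in (2) is $n^\ell_j-b_j$ for $\ell\le j\le\ell+k+d$, and $n^\ell_j-n^{\ell+k}_j$ for $j\ge\ell+k$. The two expressions agree on the overlap.

Let $\rho>0$, and let $i$ be an independent block length. Then $\mathbb E\rho^{-\min(i,k)}=2$, so the law of $\ell+\min(i,k)$ is at most twice the law of $\ell$. The $n$-part therefore has root-mean-square $N$-value at most $(1+\sqrt2)\nu$. For $\rho=0$, it vanishes.

*The $e$-part.* The trajectory $e^\ell-\mathbb E_ke^{\ell+k}$ is the last increment of the martingale that reveals the block length step by step. Its mean square is at most $\mathbb E_\ell\|e^\ell\|^2$. By (9), its mean-square $N$-value is at most $\Lambda\,\mathbb E_\ell\|e^\ell\|^2$.

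A block lasts at least $\ell$ steps with probability $\rho^{\ell-1}$, which is $L$ times the weight of $\ell$ in $\mathbb E_\ell$. Since $\alpha L=p$, the last term of (18) is at most
$$\sqrt p\,\big[(1+\sqrt2)\Sigma_\nu+\sqrt\Lambda\,\Sigma_e\big]\le1.5\,\varepsilon\Sigma_\nu+1.5\,\varepsilon^2W,$$
by (13) and (17). As $K\ge2$, inequalities (17) and (18) yield
$$\frac{\Sigma_\nu+\Sigma_e}{\sqrt q}\le\frac{KW}{\sqrt{1-\varepsilon^2/4}}\left[\frac{(1+\varepsilon/2)(1+0.75\varepsilon^2)}{1-1.5\varepsilon}+1.5\varepsilon^2\right]\le KW(1+3.5\varepsilon).$$
For the last inequality, the middle factor multiplying $KW$ is convex in $\varepsilon$, equals $1$ at $0$, and is below $1.62$ at $0.185$.

Now (16) gives $W\le C+K\sqrt p\,(\varepsilon^{-1}+3.5)W$. The coefficient of $W$ is below $1$ by (13), so $W$ is bounded independently of $\tau$. The plan $\bar P$ agrees with the actual trajectory before time $\tau$, and the controller does not depend on $\tau$. Hence (H) is stabilizable. ∎

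## Appendix B. Proofs of Lemma 3 and Theorem 2

### B.1 A deterministic problem

Set $\lambda=1/s$ in (7), and let $\xi_t$ be the first state coordinate. Start the plant at the first unit vector $\mathbf e$ and apply the input $U\in H^2$. The state is square summable exactly when $U\in\Theta H^2$ and $1+sU(s)=0$.

Let $J_Z=1$ and $J_H=1-w$. For $J=J_Z$ or $J_H$, let $G_Z$ or $G_H$ be the minimum of $\sum_{t\ge1}\xi_t^2$ over such inputs, subject to
$$U\equiv\frac{fJ}{1-w/s}\pmod{w^{d+1}}\quad\text{for some }f\in\mathbb R .$$

We have $\sum_t\xi_tw^t=(1+wU)/(1-w/s)$, and $|1-w/s|=|1-sw|/s$ on the unit circle. The function $k_s=1/(1-sw)$ is the reproducing kernel at $s$, and $\|k_s\|_2^2=L$. Hence
$$\sum_{t\ge1}\xi_t^2=\rho\|k_s+wUk_s\|_2^2-1=\rho\|Uk_s\|_2^2-L .$$
The function $Uk_s/\Theta$ has the same norm as $Uk_s$. It takes the value $-L/(s\Theta(s))$ at $s$, and it ranges over $\mathbb Ry+w^{d+1}H^2$, with $y=y^Z$ or $y^H$. The projection of $k_s$ on this subspace has squared norm $\Phi(y)$. Therefore
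$$L+G_Z=\frac{L^2}{\Theta(s)^2\Phi(y^Z)},\qquad L+G_H=\frac{L^2}{\Theta(s)^2\Phi(y^H)}. \tag{19}$$

In B.2 and B.3, put $\delta=1-r\lambda^2=\eta-\lambda^2\alpha$. An *onset* is a lost packet that follows a delivered one. Between consecutive onsets there are $\ell\ge1$ losses and then $t\ge1$ deliveries, with probability $(1-r)r^{\ell-1}\alpha(1-\alpha)^{t-1}$.

### B.2 Stabilizing (Z)

Use the state $(x_k,v_k,\dots,v_{k+d})$, and let $f$ be optimal for $G_Z$.

After a loss, send $v_{k+d+1}=f\lambda^{d+1}\xi_k$. The resulting transition matrix $F_0$ has the simple dominant eigenvalue $\lambda$. Its left eigenvector is the coordinate $\xi$. Its right eigenvector tends to $Y^*=(\mathbf e,f,f/s,\dots,f/s^d)$ as $\eta\to0$.

After a delivery, use a feedback whose transition matrix $F_1$ is stable and satisfies, at $\eta=0$,
$$G':=\sum_{t\ge1}\xi(F_1^tY^*)^2\le G_Z+\epsilon .$$
For any $\epsilon>0$, the optimal feedback for the lossless cost $\sum(\xi_t^2+\epsilon'|Y_t|^2)$ has this property when $\epsilon'>0$ is small.

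Let $p\le c\eta$. By (19), $c<\rho L$, so $0<\delta\le\eta$ for small $\eta$. From one onset to the next, the second moment is multiplied by
$$\mathcal K=\alpha(1-r)\sum_{t,\ell\ge1}(1-\alpha)^{t-1}r^{\ell-1}(F_1^tF_0^\ell)\otimes(F_1^tF_0^\ell).$$
As $\eta\to0$, uniformly in $p\le c\eta$, the matrix $(\delta/\alpha)\mathcal K$ tends to a matrix of rank at most one with trace $(1-\rho)G'/\rho$. So the spectral radius of $\mathcal K$ is below $1$ if
$$\alpha(1-\rho)(G'+o(1))/\rho<\delta,$$
that is, if $p(L+G'+o(1))<\rho L^2\eta$. By (19), this holds for small $\epsilon$ and $\eta$. The expected cost between onsets is bounded by a constant times the squared state at the first of them. Hence (Z) is stabilizable.

### B.3 No controller stabilizes (H)

Put $\tilde x_k=(I-A^{-1})x_k+A^{-1}Ba_{k-1}$. Then
$$\tilde x_{k+1}=A\tilde x_k+B(a_k-a_{k-1}). \tag{20}$$
Write $\tilde x_k=(\xi_k,\chi_k)$, where $\xi_k$ is now the first coordinate of $\tilde x_k$.

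Suppose (H) is stabilizable along a sequence $(\eta,p)$ with $\eta\to0$. Start with $\theta_{-1}=1$ and $\xi_0\ne0$. Each loss multiplies $\xi$ by $\lambda$, so $\delta>0$. Consequently $\delta\to0$ and $p\to0$.

*The cost of a run of deliveries.* At the beginning of such a run, call the time $0$ and let $Y=(\xi,\chi,z_0,\dots,z_d)$, where $z_j=v_j-a_{-1}$. The first $d+1$ inputs of (20) are $z_0,z_1-z_0,\dots,z_d-z_{d-1}$, so $Y$ determines $\xi_1,\dots,\xi_{d+1}$.

Finite expected cost implies $\sum_t(1-\alpha)^t|\tilde x_t|^2<\infty$ along the path with no further losses. For small $\alpha$, this forces
$$\chi+\sum_{j\ge0}A_1^{-j-1}B_1(\xi_{j+1}-\lambda\xi_j)=0. \tag{21}$$
Let $G(Y)$ be the minimum of $\sum_{t\ge1}(1-\alpha)^{t-1}\xi_t^2$ over $\xi_{d+2},\xi_{d+3},\dots$, subject to (21).

This is a least-norm problem. The coefficient of $\xi_t$ in (21) is $A_1^{-t}(I-\lambda A_1^{-1})B_1$, so its Gramian is positive definite and continuous near $(\alpha,\eta)=(0,0)$. Thus the quadratic form $G$ converges to its value $G^0$ at that point. The form $G^0(Y)+\xi^2$ is positive definite, because its vanishing forces $z=0$ and then $\chi=0$. By the definition of $G_H$,
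$$G^0(\xi,0,f,f/s,\dots,f/s^d)\ge G_H\xi^2\qquad\text{for all }\xi,f. \tag{22}$$

*The cost of a burst.* Condition on an onset at which the first coordinate is $\xi$. After $\ell$ losses, the vector above is
$$Y_\ell=(\lambda^\ell\xi,\ A_1^\ell\chi,\ z_\ell,\dots,z_{\ell+d}),$$
for one sequence $z$ that does not depend on $\ell$. Put $E=\delta\sum_{\ell\ge1}r^{\ell-1}G(Y_\ell)$. The squared first coordinate at the next onset has conditional mean at least $\alpha(1-r)E/\delta$. In particular, $E$ is finite.

Define the average
$$\bar Y=\delta\sum_{\ell\ge1}(r\lambda)^{\ell-1}Y_\ell=(\lambda\xi,\bar\chi,\bar z_0,\dots,\bar z_d).$$
The Cauchy–Schwarz inequality gives $G(\bar Y)\le E$. Positive definiteness gives $\delta\sum_\ell r^{\ell-1}|Y_\ell|^2=O(E+\xi^2)$. Hence
$$|\bar Y|^2=O(E+\xi^2),\qquad \delta^2|Y_1|^2=O(\delta)(E+\xi^2).$$
Moreover,
$$\bar\chi=\delta(I-r\lambda A_1)^{-1}A_1\chi,\qquad \bar z_j-r\lambda\bar z_{j+1}=\delta z_{j+1}\quad(0\le j<d).$$
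Here $r\lambda\to s$, and $sA_1$ is stable. So $\bar Y$ lies within $o(1)\sqrt{E+\xi^2}$ of a vector of the form in (22) with first coordinate $\lambda\xi$. It follows that
$$E\ge(G_H/\rho-o(1))\,\xi^2,$$
uniformly over controllers and histories.

The second moment of $\xi$ at successive onsets is therefore multiplied by at least $\alpha(1-r)(G_H/\rho-o(1))/\delta$. It is positive at the first onset and summable, so this factor is below $1$. Equivalently,
$$p(L+G_H-o(1))<\rho L^2\eta .$$
By (19), $p<c'\eta$ for small $\eta$. This proves Lemma 3. ∎

### B.4 Theorem 2 for $\rho>0$

Fix integers $d\ge k\ge1$, and let $y^\circ=\sum_{j<k}(-w)^j$. We construct $A_1$ so that $y^Z$ is proportional to $y^\circ$.

Let $\psi$ be the Taylor polynomial of degree $d$ of $-\log[(1-w/s)(1-sw)y^\circ(w)]$. Let $g$ be a small positive multiple of a Taylor polynomial of $e^\psi$ of high degree. We can arrange that $\deg g\ge d$ and $0<|g|<1$ on the closed unit disc.

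For $n>d+\deg g$, use the classical Blaschke approximant (see [10])
$$\Theta=\frac{g(w)+w^n}{1+w^ng(1/w)}\equiv g\pmod{w^{d+1}} .$$
By Rouché's theorem, all $n$ roots of $g+w^n$ lie in the open unit disc. For large $n$, they all have modulus greater than $s$. Take a real controllable pair $(A_1,B_1)$ whose eigenvalues are the reciprocals of these roots. It meets the requirements of (7) and has this $\Theta$.

Now $y^Z$ is proportional to $y^\circ$, and $y^H$ to $(1-w)y^\circ$. We have $\|y^\circ\|_2^2=k$, $\|(1-w)y^\circ\|_2^2=4k-2$ and $y^\circ(s)\ne0$. Hence
$$\lim_{d\to\infty}\frac{\Phi(y^Z)}{\Phi(y^H)}=\frac{4k-2}{k(1-s)^2},$$
which tends to $\kappa$ as $k\to\infty$. Choose $k$ and $d$ so that the quotient exceeds $\kappa'$, and then choose $c/c'>\kappa'$ in Lemma 3. The claim follows with $p_0=c\eta$.

### B.5 Theorem 2 for $\rho=0$

Take $A=\lambda<-1$ and $B=1$, and put $\Gamma=(\lambda^2-1)\lambda^{2d}$. A square-summable input with prescribed values $u_0,\dots,u_d$ and $\sum_ju_j\lambda^{-j}=0$ has least tail energy $\Gamma(\sum_{j\le d}u_j\lambda^{-j})^2$. In particular, there is a null input $S=(1,0,\dots,0,*)$, with $d$ zeros, and $\|S\|_2^2=1+\Gamma$.

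*The loop (Z).* It is stabilizable for $p<1/(1+\Gamma)$, as in [5]. To see this, keep a plan with $P_k=qv_k$ for the committed packets, and add $(\theta_t-q)v_tw^tS$ to it at time $t$. After $\tau$ steps, its mean input energy $V$ satisfies
$$V\le C+pq(1+\Gamma)\sum_{t<\tau}\mathbb Ev_t^2\le C+p(1+\Gamma)V .$$
So $V$ is bounded, and the state energy is bounded by a multiple of it.

*The loop (H).* Suppose it is stabilizable, and start with $\tilde x_0\ne0$. Put $e_t=v_t-a_{t-1}$, so that the input of (20) is $u_t=\theta_te_t$. Then $\sum_tu_t\lambda^{-t-1}=-\tilde x_0$ almost surely, and hence $\mathbb Eu\ne0$.

The increment of $\mathbb E[u\mid\mathcal F_t]$ at time $t$ is a null input. Its values on $[t,t+d]$ are
$$(\theta_t-q)e_t\,(1,-q,-qp,\dots,-qp^{d-1}).$$
By orthogonality,
$$q\sum_t\mathbb Ee_t^2=\mathbb E\|u\|_2^2>pq\,\Gamma\varphi^2\sum_t\mathbb Ee_t^2,\qquad \varphi=1+q\,\frac{1-(p/\lambda)^d}{|\lambda|+p}\ge1 .$$
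Thus $p\Gamma\varphi^2<1$. As $d\to\infty$, this forces $p\to0$, and then $\varphi\to1+1/|\lambda|$. So every loss rate at which (H) is stabilizable satisfies
$$p\le\frac{1+o(1)}{\Gamma(1+1/|\lambda|)^2}.$$
Choose $\lambda$ with $(1+1/|\lambda|)^2>\kappa'$, which is possible because $\kappa'<4$. Then take $d$ large and $p_0=1/(2+\Gamma)$. This completes the proof of Theorem 2. ∎
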